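\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Fb}{\overline{\mathbf{F}}}
\newcommand{\Gb}{\overline{\mathbf{G}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\ups}{\upsilon}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Efficient and adaptive estimation of the second-order
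parameter of regular variation under random truncation of any strength}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Haouas, Necir and Brahimi (arXiv:1610.00094) gave an asymptotically
normal estimator of the second-order parameter of a randomly right-truncated
Pareto-type distribution. They require the truncating tail to be second-order
regularly varying and heavier than the tail of interest. We construct a
closed-form estimator that is asymptotically normal, with the same
normalization, for every regularly varying truncating tail. Its variance is
explicit and equals a local asymptotic minimax bound. We then allow any
truncating distribution with unbounded support. A second estimator, free of
tuning parameters, is consistent in this generality. For each truncating
distribution we find the minimax rate over third-order classes and the best
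rate attainable when the third-order parameter is unknown, and we show that
the second estimator attains the latter.\medskip

\noindent\textbf{Keywords:} Adaptive estimation; Efficiency; Minimax rate;
Product-limit estimator; Random truncation; Second-order parameter.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32, 62G20, 62N02, 62C20.

\section{\textbf{Introduction}}\label{sec1}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random
variables with distribution functions (df's) $\F$ and $\G$, where $\F$ is
continuous. Out of $N$ independent copies of $(\mathbf X,\mathbf Y)$, only
those with $\mathbf X\le\mathbf Y$ are recorded; call them $(X_i,Y_i)$,
$1\le i\le n$. Given $n$, these pairs are independent and identically
distributed. We work conditionally on $n$ and let $n\to\infty$; limits as
$N\to\infty$ follow by averaging over $n$. Put $\Fb:=1-\F$,
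$\Gb(x):=\PP(\mathbf Y\ge x)$ and $p:=\PP(\mathbf X\le\mathbf Y)$. The value
$\mathbf Y=\infty$ is allowed, so complete data are included. The df $F^*$ of
$X_1$ and the function $C(x):=\PP(X_1\le x\le Y_1)$ satisfy
\[
dF^*=p^{-1}\Gb\,d\F\quad\text{and}\quad C=p^{-1}\F\,\Gb .
\]
We assume throughout that $\Gb(x)>0$ for all $x$, since otherwise the tail of
$\F$ is not identifiable. Let $\UU(\tau):=\F^{\leftarrow}(1-1/\tau)$ and
$h_\rho(y):=(y^\rho-1)/\rho$. The second-order condition of regular variation
states that, for each $y>0$, as $\tau\to\infty$,
\begin{equation}\label{second}
y^{-\gamma_1}\UU(\tau y)/\UU(\tau)=1+\A(\tau)\{h_{\rho_1}(y)+o(1)\},
\end{equation}
where $\gamma_1>0$, $\rho_1<0$, and $\A$ has eventually constant sign, with
$|\A|$ regularly varying of index $\rho_1$. The second-order parameter
$\rho_1$ governs the bias of tail index estimators and the choice of their
threshold. The usual assumption on the truncation is that
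\begin{equation}\label{RVG}
\Gb\text{ is regularly varying at infinity with index }-1/\gamma_2,
\qquad 0<\gamma_2\le\infty .
\end{equation}

Estimation of $\gamma_1$ in this model began with Gardes and Stupfler (2015).
Worms and Worms (2016) and Benchaira, Meraghni and Necir (2016) introduced
estimators based on product-limit integrals, and Mancer, Necir and Benchaira
(2021) treated a parametric $\G$. The limit theorems of the last three papers
require $\gamma_1<\gamma_2$. For complete data, estimators of $\rho_1$ were
studied by Feuerverger and Hall (1999), Gomes, de Haan and Peng (2002), Fraga
Alves, Gomes and de Haan (2003) and Deme, Gardes and Girard (2013), among
others. Carpentier and Kim (2014) estimate the second-order index at rate
$1/\log n$ in a model without a third-order condition.

The closest work to ours, and the only one we know on $\rho_1$ under random
truncation, is Haouas, Necir and Brahimi (2016), hereafter HNB. They adapt the
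estimator of Gomes et al.\ (2002), using the $\ups$ largest $X_i$. Set
\[
u_n:=F^{*\leftarrow}(1-\ups/n),\qquad \A^*(v):=\A(1/\Fb(v)),\qquad
\A_0:=\A^*(u_n).
\]
Their Theorem 2.1 gives consistency when $\sqrt\ups|\A_0|\to\infty$ and, under
a third-order condition, asymptotic normality with normalization
$\sqrt\ups\A_0$. It assumes that $\G$ also satisfies a second-order condition
and that $\gamma_1<\gamma_2$.\medskip

\noindent Our purpose is to remove both assumptions and to determine how well
$\rho_1$ can be estimated. We use the parameters
\[
a:=1/\gamma_1,\quad b:=-a\rho_1,\quad \kappa:=a+b,\quad g:=1/\gamma_2,\quad
\theta:=a+g,
\]
so that $\rho_1=1-\kappa/a$. Let
$C_n(x):=n^{-1}\sum_i\mathbf 1(X_i\le x\le Y_i)$ and let
$\F_n(x):=\prod_{X_i>x}\exp\{-1/(nC_n(X_i))\}$ be the estimator of Woodroofe
(1985) used by HNB. Our first estimator is built on
\[
L_n(r):=\sum_{i=1}^{\ups}\frac{\F_n(X_{n-i+1:n})}{nC_n(X_{n-i+1:n})}
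\left(\frac{X_{n-i+1:n}}{X_{n-\ups:n}}\right)^{-r},\qquad \Phi_n:=1/L_n .
\]
The negative power damps the large weights created by strong truncation. Such
powers appear in the harmonic moment estimator of Beran, Schell and
Stehl\'{\i}k (2014). Damping was used against strong censoring by Beirlant,
Worms and Worms (2019) and by Necir, Guesmia and Meraghni (2026).

We shall see that $\Phi_n(r)$ is close to an affine function plus a small
multiple of $1/(r+\kappa)$, so the problem is to locate a pole. For $s\ne t$,
consider the third divided difference with nodes $s,s,t,t$,
\[
D_{s,t}f:=\frac1{(t-s)^2}\left\{f'(s)+f'(t)-2\,\frac{f(t)-f(s)}{t-s}\right\}.
\]
It always acts on the variable $r$, and it annihilates quadratic polynomials.
Hence, for any polynomial $Q$ of degree at most three,
\begin{equation}\label{DD}
D_{s,t}\frac{Q(r)}{r+x}=-\frac{Q(-x)}{(s+x)^2(t+x)^2}.
\end{equation}
This suggests the estimators
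\[
\widehat a(s):=\frac{\Phi_n(s)}{\Phi_n'(s)}-s\quad\text{and}\quad
\widehat\kappa(s,t):=-\frac{D_{s,t}\{r\Phi_n(r)\}}{D_{s,t}\Phi_n}.
\]
The best nodes turn out to be $g$ and $g+b$. To estimate them, let
$1/\widetilde\theta:=\ups^{-1}\sum_{i\le\ups}\log(X_{n-i+1:n}/X_{n-\ups:n})$
be Hill's estimator, $\widetilde a:=\widehat a(\widetilde\theta)$ and
$\widetilde b:=\widehat\kappa(\widetilde\theta,2\widetilde\theta)-\widetilde a$.
We define
\begin{equation}\label{est1}
\widehat\rho_1:=1-\frac{\widehat\kappa(\widehat s,\widehat t)}
{\widehat a(\widehat s)},\qquad
\widehat s:=\widetilde\theta-\widetilde a,\quad
\widehat t:=\widehat s+\widetilde b .
\end{equation}
Here and below, an estimator is set to zero when it is undefined.

Our second estimator does not need (\ref{RVG}). For $v>0$, let $\NN(v)$ be the
vector of the four counts
\[
N_i(v):=\#\{l: ve^{i}<X_l\le ve^{i+1},\ Y_l\ge ve^4\},\qquad i=0,1,2,3 .
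\]
Its mean $\mu(v)$ depends on $\G$ only through a common factor:
\begin{equation}\label{mu}
\mu_i(v)=np^{-1}\Gb(ve^4)\{\Fb(ve^i)-\Fb(ve^{i+1})\}.
\end{equation}
These means are nearly a sum of two geometric sequences, with ratios $e^{-a}$
and $e^{-\kappa}$, which Prony's classical method recovers. For
$m\in[0,\infty)^4$ put
\[
Q_m(z):=(m_0m_2-m_1^2)z^2-(m_0m_3-m_1m_2)z+m_1m_3-m_2^2 .
\]
When $Q_m$ has degree two and roots $0<z_2<z_1<1$, define
\[
\Psi(m)=(\Psi_1(m),\Psi_2(m)):=(-\log z_1,\ 1-\log z_2/\log z_1).
\]
Then $\Psi(\NN(v))$ estimates $(a,\rho_1)$. We choose $v$ by a rule of the
type introduced by Goldenshluger and Lepski (2011). Let $|\cdot|$ be the
maximum norm, $J:=\max(2,\lceil\log X_{n:n}\rceil)$ and
\[
\mathcal B_j:=\Big\{m\in[0,\infty)^4:
\max_i\big|\sqrt{m_i}-\sqrt{N_i(e^j)}\big|\le\sqrt{2\log J}\Big\}.
\]
Call $j\in\{1,\dots,J\}$ admissible if $\Psi$ is defined on all of
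$\mathcal B_j$. For such $j$, put $\vartheta_j:=\Psi(\NN(e^j))$ and
\[
W_j:=\max_{m\in\mathcal B_j}|\Psi(m)-\vartheta_j|,\qquad
H_j:=\max_{l\ge j,\ l\text{ admissible}}
\big(|\vartheta_j-\vartheta_l|-W_j-W_l\big)_+ .
\]
With $\widehat\jmath$ the smallest admissible minimizer of $H_j+W_j$, we define
\begin{equation}\label{est2}
(\check a,\check\rho_1):=\vartheta_{\widehat\jmath}.
\end{equation}
Section \ref{sec2} states the limit theorems and the matching lower bounds.
Section \ref{sec3} compares the variance of $\widehat\rho_1$ with that of HNB.
The proofs are in Section \ref{sec4}, and they rest on five lemmas proved in
the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent For asymptotic normality we use the third-order condition of HNB, in
their normalization: for each $y>0$,
\begin{equation}\label{third}
y^{-\gamma_1}\frac{\UU(\tau y)}{\UU(\tau)}=1+\A(\tau)h_{\rho_1}(y)
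+\A(\tau)\B(\tau)
\left\{\frac{h_{\rho_1+\beta_1}(y)-h_{\rho_1}(y)}{\rho_1}+o(1)\right\}.
\end{equation}
Here $\beta_1<0$, and $\B$ has eventually constant sign, with $|\B|$ regularly
varying of index $\beta_1$. Set $c:=-a\beta_1$, $\B^*(v):=\B(1/\Fb(v))$,
$\B_0:=\B^*(u_n)$ and
\[
\Pi(x):=(g+x)^2(g+b+x)^2,\qquad q(r):=(r+a)^2(r+\kappa),
\]
\[
\eta_1:=\frac{2(\kappa+b)(\kappa+b-1)\Pi(\kappa)}{\kappa\,\Pi(\kappa+b)}
-\kappa-\frac{\kappa^2\theta^2}{a(\theta+b)^2},\qquad
\eta_2:=\frac{c(b+c)(\kappa+c)\Pi(\kappa)}{b^2\kappa\,\Pi(\kappa+c)},
\]
\[
\psi(z):=\frac{\Pi(\kappa)}{a^2b\kappa\theta}
D_{g,g+b}\big\{q(r)e^{(g-r)z}\big\},\qquad
\sigma^2:=\frac{(\theta+b)^4(\theta+2b)^3}{a^4b^2\kappa^2\theta}.
\]
With $E_i:=\log(X_i/u_n)$, we write
\[
\W_n\phi:=\ups^{-1/2}\sum_{i=1}^n
\big\{\phi(E_i)\mathbf 1(E_i>0)-\E[\phi(E_i)\mathbf 1(E_i>0)]\big\}.
\]
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to
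$L^2((0,\infty),\theta e^{-\theta z}dz)$.

\begin{theorem}\label{T1}
Assume $(\ref{second})$ and $(\ref{RVG})$, with any $\gamma_1>0$ and
$\gamma_2\in(0,\infty]$. Let $\ups\to\infty$, $\ups/n\to0$ and
$\sqrt\ups|\A_0|\to\infty$. Then $\widehat\rho_1\toP\rho_1$, and
\[
\widehat{\mathrm{se}}:=\frac{\Phi_n'(\widehat s)}
{\widetilde a\,|D_{\widehat s,\widehat t}\,\Phi_n|\,
\{\ups\widetilde\theta(\widetilde\theta+2\widetilde b)\}^{1/2}}
\quad\text{satisfies}\quad \sqrt\ups|\A_0|\,\widehat{\mathrm{se}}\toP\sigma .
\]
If $(\ref{third})$ holds as well, then
\begin{equation}\label{rep}
\widehat\rho_1-\rho_1=\frac{\W_n\psi+\op(1)}{\sqrt\ups\A_0}
+\eta_1\A_0+\eta_2\B_0+\op(|\A_0|+|\B_0|),
\end{equation}
and $\W_n\psi\toD\mathcal N(0,\sigma^2)$. In particular, if
$\sqrt\ups\A_0^2\to\lambda_1$ and $\sqrt\ups\A_0\B_0\to\lambda_2$, both finite,
then
\begin{equation}\label{CLT}
\sqrt\ups\A_0(\widehat\rho_1-\rho_1)\toD
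\mathcal N(\eta_1\lambda_1+\eta_2\lambda_2,\sigma^2).
\end{equation}
\end{theorem}

\noindent The assumptions on $\F$ and $\ups$ are those of HNB. When
$\lambda_1=\lambda_2=0$, the ratio
$(\widehat\rho_1-\rho_1)/\widehat{\mathrm{se}}$ is asymptotically standard
normal.

Next we show that $\sigma^2$ cannot be lowered, at any value of
$(\gamma_1,\gamma_2,\rho_1)$. Suppose that
\begin{equation}\label{twoterm}
\Fb(x)=d_1x^{-a}+d_2x^{-\kappa}\ \text{ for all large }x,\qquad d_1>0,\ d_2\ne0,
\end{equation}
which implies (\ref{second}). Put $\epsilon_n:=\kappa d_2u_n^{-b}/(ad_1)$. For
$\omega\in\mathbb R^4$, let $\F_{n,\omega}$ be the df whose density with
respect to $\F$ is proportional to $1+\varphi_n(\log(x/u_n))$, where
$\varphi_n(z):=0$ for $z\le0$ and
\[
1+\varphi_n(z):=e^{(\omega_1+\omega_2z)/\sqrt\ups}\,
\frac{1+\epsilon_n\exp\{-bz+(\omega_3-\omega_4z)/(\epsilon_n\sqrt\ups)\}}
{1+\epsilon_ne^{-bz}},\qquad z>0 .
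\]
Thus the four constants of (\ref{twoterm}) are perturbed above the threshold.
For large $n$, $\F_{n,\omega}$ is again of the form (\ref{twoterm}), with
second-order parameter
$\rho_{n,\omega}=-\{b+\omega_4/(\epsilon_n\sqrt\ups)\}/(a-\omega_2/\sqrt\ups)$.

\begin{theorem}\label{T2}
Assume $(\ref{RVG})$ and $(\ref{twoterm})$, with $\ups$ as in Theorem
$\ref{T1}$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on
$[0,\infty)$. For any estimators $T_n$, which may use the whole sample and the
knowledge of $\G$,
\[
\sup_{\Omega\subset\mathbb R^4\text{ finite}}\ \liminf_{n\to\infty}\
\max_{\omega\in\Omega}\E_{n,\omega}\,
\ell\big(\sqrt\ups\A_0(T_n-\rho_{n,\omega})\big)
\ge\int\ell\,d\mathcal N(0,\sigma^2).
\]
If $\sqrt\ups\A_0^2\to0$, equality holds for $T_n=\widehat\rho_1$.
\end{theorem}

\noindent For complete data,
$\sigma^2=\gamma_1^2(1-\rho_1)^2(1-2\rho_1)^3/\rho_1^2$. This is the variance
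associated with likelihood fitting of the second-order model, as in
Feuerverger and Hall (1999), and we do not claim this value as new. Zhou
(2026) uses the corresponding complete-data scores to obtain bounds for the
tail index.

From now on in this section, (\ref{RVG}) is not assumed.

\begin{theorem}\label{T3}
Let $\G$ be arbitrary, with $\Gb>0$.

$(i)$ Under $(\ref{second})$, $\check\rho_1\toP\rho_1$.

$(ii)$ Assume $(\ref{third})$. Let $v_n\to\infty$, put
$k_n:=n\Fb(v_n)\Gb(e^4v_n)$, and suppose that
$\sqrt{k_n}|\A^*(v_n)|\to\infty$ and
$\sqrt{k_n}|\A^*(v_n)|(|\A^*(v_n)|+|\B^*(v_n)|)\to0$. With $\NN=\NN(v_n)$ and
$\varsigma_n^2:=\sum_iN_i\{\partial_i\Psi_2(\NN)\}^2$, we have
\[
(\Psi_2(\NN)-\rho_1)/\varsigma_n\toD\mathcal N(0,1),
\]
and $\sqrt{k_n}|\A^*(v_n)|\varsigma_n$ tends in probability to a positive
constant.
\end{theorem}

\noindent To state optimal rates, fix $M\ge4$ and let $(a,b,c)$ range over a
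box $[a_1,a_2]\times[b_1,b_2]\times[c_1,c_2]\subset(0,\infty)^3$ with nonempty
interior. Let $\mathcal H(a,b,c)$ be the set of continuous df's $\F$ for which
there are $d_1,d_2$, with $d_1,|d_2|\in[1/M,M]$, such that
\[
|\Fb(x)-d_1x^{-a}-d_2x^{-a-b}|\le Mx^{-a-b-c},\qquad x\ge1 .
\]
Such a df has $\rho_1=-b/a$. Put $\nu:=a+2b+2c$ and, for large $n$,
\begin{align*}
x_n(\nu)&:=\max\{x\ge e^e:n\Gb(x)\ge x^\nu\},\\
y_n(\nu)&:=\max\{x\ge e^e:n\Gb(x)\ge x^\nu\log\log x\}.
\end{align*}
The maxima exist because $\Gb$ is left-continuous, and they tend to infinity
uniformly in $\nu$. For known and for unknown $c$, respectively, the risks of
an estimator $T$ are
\begin{align*}
\mathcal R_n(T,\lambda;c)&:=\sup_{a,b}\ \sup_{\F\in\mathcal H(a,b,c)}
\PP_\F\big(|T-\rho_1|\ge\lambda\,x_n(\nu)^{-c}\big),\\
\mathcal R_n^*(T,\lambda)&:=\sup_{a,b,c}\ \sup_{\F\in\mathcal H(a,b,c)}
\PP_\F\big(|T-\rho_1|\ge\lambda\,y_n(\nu)^{-c}\big).
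\end{align*}

\begin{theorem}\label{T4}
Let $\G$ be arbitrary, with $\Gb>0$. There are $0<\lambda_*<\lambda^*<\infty$
such that the following hold, where infima are over all estimators, including
those that use $\G$.

$(i)$ For each $c$, the minimax rate is $x_n(\nu)^{-c}$:
\[
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\inf_T\mathcal R_n(T,\lambda;c)=0
\quad\text{and}\quad
\liminf_{n\to\infty}\inf_T\mathcal R_n(T,\lambda_*;c)\ge1/4 .
\]

$(ii)$ The estimator $\check\rho_1$, which uses none of $a,b,c,M,\G$, attains
the rate $y_n(\nu)^{-c}$, and no estimator improves on it uniformly in $c$:
\[
\mathcal R_n^*(\check\rho_1,\lambda^*)\to0\quad\text{and}\quad
\inf_T\mathcal R_n^*(T,\lambda_*)\to1 .
\]
\end{theorem}

\noindent If $\Gb(x)\asymp x^{-g}$ with $g\ge0$, the two rates are of order
\[
n^{-c/(\theta+2b+2c)}\quad\text{and}\quad(n/\log\log n)^{-c/(\theta+2b+2c)}.
\]
If $\Gb(x)=e^{-x}$, both are of order $(\log n)^{-c}$, so adaptation is free.
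We know of no earlier version of Theorem \ref{T4}, even for complete data. Its
counterparts for the tail index of complete data are due to Hall and Welsh
(1984) and Carpentier and Kim (2015). Our lower bounds borrow their ideas of
changing the tail beyond one level and beyond many levels, respectively.

\section{\textbf{Numerical comparison}}\label{sec3}

\noindent We compare exact asymptotic variances. No simulation is reported,
and we make no finite-sample claim. The estimator that HNB give in closed form
and use in their simulations is
\[
\widehat\rho_1^{(2)}:=s_2^{\leftarrow}(T_2T_4/T_3^2),\qquad
s_2(\rho):=(3\rho^2-8\rho+6)/(3-2\rho)^2 .
\]
In our notation $T_k=T_k(L_n)$, where $T_k(f):=M_k(f)-M_1(f)^k$ and
$M_k(f):=(-1)^kf^{(k)}(0)/(k!f(0))$.

\begin{proposition}\label{P1}
Assume the conditions of $(\ref{CLT})$ and $\gamma_1<\gamma_2$. The limiting
normal law of $\sqrt\ups\A_0(\widehat\rho_1^{(2)}-\rho_1)$ has variance
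\[
\sigma_{\mathrm{HNB}}^2=\frac{a^2}{\theta}\int_0^\infty\pi(z)^2e^{-(a-g)z}dz
>\sigma^2,
\]
where $\pi$ is a nonzero polynomial that depends only on $a$ and $b$. For
$a=b=1$, $\pi(z)=18-92z+85z^2-\frac{68}3z^3+\frac53z^4$.
\end{proposition}

\noindent In particular, $\sigma^2_{\mathrm{HNB}}\to\infty$ as
$\gamma_2\downarrow\gamma_1$, while $\sigma^2$ stays bounded. Table \ref{Tab1}
shows the size of the gain.

\begin{table}[h]\centering
\begin{tabular}{c|cccc}
$\gamma_1/\gamma_2$&$0$&$1/2$&$1$&$2$\\\hline
$\sigma^2$&$108$&$279.1$&$648$&$2666.7$\\
$\sigma^2_{\mathrm{HNB}}$&$2180$&$5.84\times10^6$&not covered&not covered\\\hline
\end{tabular}\medskip
\caption{Asymptotic variances for $\gamma_1=1$ and $\rho_1=-1$.}\label{Tab1}
\end{table}

\section{\textbf{Proofs}}\label{sec4}

\noindent The letter $K$ denotes a constant that may change from line to line.
Under (\ref{RVG}) we fix a compact interval $I\subset((g-a)/2,\infty)$ whose
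interior contains $g$, $g+b$, $\theta$ and $2\theta$, and also $0$ if $g<a$.
Expansions of functions of $r$ hold in the norm
$\|f\|_I:=\sum_{k\le4}\sup_I|f^{(k)}|$, for which
$\|f_1f_2\|_I\le K\|f_1\|_I\|f_2\|_I$. We put $\widehat u:=X_{n-\ups:n}$ and
\[
L(r;v):=\frac1{\Fb(v)}\int_v^\infty(x/v)^{-r}d\F(x),\qquad
Z_n(r):=\W_n\big\{(a/\theta)e^{(g-r)z}\big\}.
\]

\subsection{\textbf{Proof of Theorem \ref{T1}}}
Let $\widehat\tau:=1/\Fb(\widehat u)$ and $\widetilde\A:=\A(\widehat\tau)$.
Since $x=\F^\leftarrow(\F(x))$ for $\F$-almost all $x$ and $F^*\ll\F$, we have
$\widehat u=\UU(\widehat\tau)$ almost surely. By Lemma \ref{L2},
$\widehat u/u_n\toP1$. Regular variation then gives $\widetilde\A/\A_0\toP1$
and, under (\ref{third}), $\B(\widehat\tau)/\B_0\toP1$.

Our statistics do not change when $L_n$ is multiplied by a positive number, so
we may divide $L_n$ by the factor $\varkappa_n$ of Lemma \ref{L3}. With the
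functions $\ell_k$ of Lemma \ref{L1}, these two lemmas give
\begin{equation}\label{Ln}
L_n=\ell_0+\widetilde\A\ell_1+V_n,\qquad
V_n=\Op(\ups^{-1/2})+\op(\A_0)=\op(\A_0).
\end{equation}
Expanding the reciprocal, we obtain
\begin{equation}\label{Phi}
\Phi_n(r)=\frac{r+a}a+\widetilde\A\,\frac{r(r+a)}{r+\kappa}+\Delta_n(r),\qquad
\Delta_n=-\frac{V_n}{\ell_0^2}+\A_0^2\frac{\ell_1^2}{\ell_0^3}+\op(\A_0^2).
\end{equation}
In particular, $\Delta_n=\op(\A_0)$.

Let $s_n\toP s$ and $t_n\toP t$ be random nodes, where $s\ne t$ are interior
points of $I$, and write $D_n:=D_{s_n,t_n}$. Then
$|D_nf-D_{s,t}f|\le\op(1)\|f\|_I$ uniformly in $f$. By (\ref{DD}) and
(\ref{Phi}),
\begin{equation}\label{DPhi}
D_n\Phi_n=-\frac{b\kappa\A_0\,(1+\op(1))}{(s+\kappa)^2(t+\kappa)^2}.
\end{equation}
After multiplication by $r+\kappa$, the first two terms of $\Phi_n$ form a
quadratic polynomial, which $D_n$ annihilates whatever the nodes are. Hence
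\begin{equation}\label{kappa}
\widehat\kappa(s_n,t_n)-\kappa
=-\frac{D_n\{(r+\kappa)\Delta_n\}}{D_n\Phi_n}=\op(1).
\end{equation}
The logarithmic derivative of (\ref{Phi}) is
$1/(r+a)+a\kappa\A_0/(r+\kappa)^2+\op(\A_0)$, so
\begin{equation}\label{ahat}
\widehat a(s_n)-a=-a\kappa\frac{(s+a)^2}{(s+\kappa)^2}\A_0+\op(\A_0).
\end{equation}

By Lemma \ref{L2}, $\widetilde\theta\toP\theta$. Applying (\ref{kappa}) and
(\ref{ahat}) to the nodes $(\widetilde\theta,2\widetilde\theta)$ shows that
$(\widetilde a,\widetilde b)\toP(a,b)$, and so
$(\widehat s,\widehat t)\toP(g,g+b)$. Applying them to
$(\widehat s,\widehat t)$ proves consistency. The claim on
$\widehat{\mathrm{se}}$ follows from (\ref{DPhi}), from
$\Phi_n'(\widehat s)\toP1/a$ and from
$\sigma=\Pi(\kappa)/\{a^2b\kappa\sqrt{\theta(\theta+2b)}\}$.

Now assume (\ref{third}) and put
$\varepsilon_n:=\ups^{-1/2}+\A_0^2+|\A_0\B_0|$. Lemmas \ref{L1} and \ref{L3}
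give
\begin{equation}\label{Vn}
V_n=\ups^{-1/2}Z_n+\A_0^2\ell_2+\A_0\B_0\ell_3+\op(\varepsilon_n).
\end{equation}
Substituting in (\ref{Phi}), we find
\begin{align*}
(r+\kappa)\Delta_n={}&-\frac{qZ_n}{a^2\sqrt\ups}
+\A_0^2\left\{\frac{ar^2(r+a)}{r+\kappa}
-\frac{ar(r+1)(r+a)}{r+\kappa+b}\right\}\\
&+\A_0\B_0\left\{\frac{ac\,r(r+a)}{b(r+\kappa+c)}\right\}+\op(\varepsilon_n).
\end{align*}
By (\ref{DD}), $D_{g,g+b}$ maps the two expressions in braces to
\[
\frac{ab\kappa^2}{\Pi(\kappa)}
-\frac{2ab(\kappa+b)(\kappa+b-1)}{\Pi(\kappa+b)}
\quad\text{and}\quad-\frac{ac(\kappa+c)(b+c)}{b\,\Pi(\kappa+c)} .
\]
Moreover, $\widehat\rho_1-\rho_1=-(\widehat\kappa-\kappa)/\widehat a
+\kappa(\widehat a-a)/(a\widehat a)$. By (\ref{DPhi})--(\ref{ahat}) this equals
\[
-\frac{\Pi(\kappa)+\op(1)}{ab\kappa\A_0}\,
D_{\widehat s,\widehat t}\{(r+\kappa)\Delta_n\}
-\frac{\kappa^2\theta^2}{a(\theta+b)^2}\A_0+\op(\A_0).
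\]
Since $\|Z_n\|_I=\Op(1)$ and
$\Pi(\kappa)D_{g,g+b}(qZ_n)/(a^3b\kappa)=\W_n\psi$, we obtain (\ref{rep}).

It remains to find the variance. The function $\psi$ is a linear combination
of the components of
\[
S(z):=(1,\ z,\ e^{-bz},\ -ze^{-bz}),
\]
so $\W_n\psi\toD\mathcal N(0,\|\psi\|^2)$ by Lemma \ref{L2}. For $w>-\theta$,
(\ref{DD}) gives
\[
\langle\psi,e^{-wz}\rangle
=\frac{\Pi(\kappa)}{a^2b\kappa}D_{g,g+b}\frac{q(r)}{r+a+w}
=\frac{\Pi(\kappa)}{a^2b\kappa}\,\frac{w^2(w-b)}{\Pi(a+w)} .
\]
Taking the value and the derivative at $w=0$ and at $w=b$, we get
\begin{equation}\label{orth}
\langle\psi,S\rangle=\big(0,\ 0,\ 0,\ b/(a^2\kappa)\big).
\end{equation}
The coefficient of $S_4$ in $\psi$ is
$\Pi(\kappa)q(g+b)/(a^2b^3\kappa\theta)$, where
$\Pi(\kappa)=(\theta+b)^2(\theta+2b)^2$ and $q(g+b)=(\theta+b)^2(\theta+2b)$.
Multiplying it by $b/(a^2\kappa)$ gives $\|\psi\|^2=\sigma^2$.\qed

\subsection{\textbf{Proof of Theorem \ref{T2}}}
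Under (\ref{twoterm}), direct integration gives, for large $v$,
\begin{equation}\label{exact}
L(\cdot\,;v)=\ell_0-\frac{b\,d_2v^{-\kappa}}{a^2\Fb(v)}\,\ell_1 .
\end{equation}
Comparison with Lemma \ref{L1} shows that $\A_0\sim-b\epsilon_n/(a\kappa)$.
Hence $\sqrt\ups|\epsilon_n|\to\infty$ and, by (\ref{orth}),
\begin{equation}\label{regular}
\sqrt\ups\A_0(\rho_{n,\omega}-\rho_1)\to b\omega_4/(a^2\kappa)
=\langle\psi,\omega\cdot S\rangle .
\end{equation}

The likelihood ratio of the $i$th observed pair, for $\F_{n,\omega}$ against
$\F$, is $(1+\varphi_n(E_i))/(1+\E\varphi_n(E_1))$. We have
$\sqrt\ups\varphi_n\to\omega\cdot S$ uniformly on bounded subsets of
$(0,\infty)$. Also $|\sqrt\ups\varphi_n(z)|\le Ke^{\theta z/4}$ for large $n$,
because $|e^x-1|\le|x|e^{|x|}$. Lemma \ref{L2} therefore gives
\[
n\E\varphi_n^2(E_1)\to\|\omega\cdot S\|^2,\qquad
n\E|\varphi_n(E_1)|^3\to0,\qquad n\{\E\varphi_n(E_1)\}^2\to0 .
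\]
It follows that $\sum_i|\varphi_n(E_i)|^3\toP0$ and
$\sum_i\varphi_n^2(E_i)\toP\|\omega\cdot S\|^2$. By Taylor's formula, the
log-likelihood ratio of the sample is
\begin{equation}\label{LAN}
\W_n(\omega\cdot S)-\tfrac12\|\omega\cdot S\|^2+\op(1),
\end{equation}
so the experiments are locally asymptotically normal.

We apply the H\'ajek--Le Cam minimax theorem (van der Vaart and Wellner, 1996,
Theorem 3.11.5). It states that, under (\ref{LAN}) and (\ref{regular}), the
left-hand side in Theorem \ref{T2} is at least $\int\ell\,d\mathcal N(0,s^2)$,
where $s$ is the norm of the functional $\langle\psi,\cdot\rangle$ on the span
of $S$. As $\psi$ belongs to this span, $s=\|\psi\|=\sigma$.

Suppose that $\sqrt\ups\A_0^2\to0$. Repeat the proof of Theorem \ref{T1}, with
$\widetilde\A$ the coefficient of $\ell_1$ in (\ref{exact}) at $v=\widehat u$.
Then $V_n=\ups^{-1/2}(Z_n+\op(1))$, and we get
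$\sqrt\ups\A_0(\widehat\rho_1-\rho_1)=\W_n\psi+\op(1)$ under $\F$. By
(\ref{LAN}) and Le Cam's third lemma, the limit law of this quantity under
$\F_{n,\omega}$ is $\mathcal N(\langle\psi,\omega\cdot S\rangle,\sigma^2)$. By
(\ref{regular}), $\sqrt\ups\A_0(\widehat\rho_1-\rho_{n,\omega})$ has limit law
$\mathcal N(0,\sigma^2)$ for every $\omega$, which gives equality.\qed

\subsection{\textbf{Proof of Theorem \ref{T3}}}
For $\alpha>0$, $0<|\epsilon|\le1$ and $\delta\ge0$, say that
$m\in[0,\infty)^4$ is of type $(\alpha,\epsilon,\delta)$ if
\[
\max_{0\le i\le3}|m_i/\alpha-e^{-ai}-\epsilon e^{-\kappa i}|\le\delta|\epsilon| .
\]
Put $\epsilon':=a^2\A^*(v)/b$. By (\ref{mu}) and Lemma \ref{L1}$(ii)$, for
large $v$ the vector $\mu(v)$ is of type $(\alpha(v),\epsilon(v),\delta(v))$,
where
\[
\alpha(v):=np^{-1}\Gb(ve^4)\Fb(v)(1+\epsilon')(1-e^{-a}),\qquad
\epsilon(v):=-\frac{\epsilon'(1-e^{-\kappa})}{(1+\epsilon')(1-e^{-a})}.
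\]
Here $\delta(v)$ does not depend on $n$ and tends to zero as $v\to\infty$.
Under (\ref{third}), $\delta(v)=O(|\A^*(v)|+|\B^*(v)|)$.

$(i)$ Since $\PP(X_{n:n}>x)\le n\Fb(x)/p$, we have $J=\Op(\log n)$. Fix a large
$j$. Then $\alpha(e^j)$ and $\mu_0(e^j)$ are positive multiples of $n$, so the
quantity $\zeta$ of Lemma \ref{L5} is $\op(1)$. That lemma gives
\[
\limsup_{n\to\infty}
\PP\Big(|\check\rho_1-\rho_1|>K\sup_{l\ge j}\delta(e^l)+1/j\Big)\le16/j .
\]
Letting $j\to\infty$ proves the claim.

$(ii)$ Write $\alpha,\epsilon,\delta,\mu$ for the values at $v_n$. Then
$\sqrt\alpha|\epsilon|$ is asymptotically a constant multiple of
$\sqrt{k_n}|\A^*(v_n)|$. Thus $\sqrt\alpha|\epsilon|\to\infty$ and
$\sqrt\alpha|\epsilon|\delta\to0$. The $N_i$ are multinomial counts, with
means $\mu_i\sim\alpha e^{-ai}\to\infty$ and cell probabilities tending to
zero. Hence
$(\NN-\mu)/\sqrt\alpha\toD\mathcal N(0,\mathrm{diag}(e^{-ai}))$.

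In particular, the whole segment from $\mu$ to $\NN$ is of type
$(\alpha,\epsilon,\op(1))$. Lemma \ref{L4} and the mean value theorem give
\[
\sqrt\alpha\,\epsilon\,(\Psi_2(\NN)-\rho_1)
=\mathbf c\cdot(\NN-\mu)/\sqrt\alpha+\op(1),\qquad
\alpha\epsilon^2\varsigma_n^2\toP\sum_i\mathbf c_i^2e^{-ai}>0 .
\]
Both assertions follow.\qed

\subsection{\textbf{Proof of Theorem \ref{T4}}}
The constants are uniform over the box and the classes. By definition,
\begin{equation}\label{beyond}
n\Gb(x)\le x_n^\nu\ \text{ for }x>x_n,\qquad
n\Gb(x)\le y_n^\nu\log\log y_n\ \text{ for }x>y_n .
\end{equation}
Moreover, for $\nu<\nu'$,
\begin{equation}\label{mono}
y_n(\nu')\le y_n(\nu)\quad\text{and}\quad
\nu\log y_n(\nu)\le\nu'\log y_n(\nu'),
\end{equation}
and the same holds for $x_n$. The first inequality is clear, and so is the
second when $y:=y_n(\nu)$ equals $y':=y_n(\nu')$. If $y>y'$, then
$y^\nu\log\log y\le n\Gb(y)\le(y')^{\nu'}\log\log y$ by (\ref{beyond}). The
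argument for $x_n$ is the same.\medskip

\noindent\emph{Upper bound in $(ii)$.} Let $\F\in\mathcal H(a,b,c)$. By
(\ref{mu}), for large $l$ the vector $\mu(e^l)$ is of type
$(\alpha_l,\epsilon_l,Ke^{-cl})$, where
\[
\alpha_l:=np^{-1}\Gb(e^{l+4})d_1(1-e^{-a})e^{-al},\qquad
\epsilon_l:=\frac{d_2(1-e^{-\kappa})}{d_1(1-e^{-a})}e^{-bl}.
\]
Take $y:=y_n(\nu)$ and $j:=\lfloor\log y\rfloor-4$. Since
$\Gb(e^{j+4})\ge\Gb(y)$, we have
\[
\alpha_j\epsilon_j^2\ge K^{-1}n\Gb(y)y^{-a-2b}\ge K^{-1}y^{2c}\log\log y .
\]
In particular, $\mu_0(e^j)\to\infty$.

There is an $x_0$ with $\F(x_0)\ge1/2$ throughout the classes, so
$p\ge\Gb(x_0)/2$. For $x:=y^{(\nu+1)/a}$, (\ref{beyond}) then yields
\[
\PP(X_{n:n}>x)\le np^{-1}\Gb(x)\Fb(x)\le Ky^{-1}\log\log y\to0 .
\]
Thus, with probability tending to one uniformly, $\log J\le2\log\log y$, so
that $\zeta\le Ky^{-c}$ in Lemma \ref{L5}. That lemma gives, with probability
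tending to one uniformly,
\begin{equation}\label{upper}
|(\check a,\check\rho_1)-(a,\rho_1)|\le Ky_n(\nu)^{-c}.
\end{equation}

\noindent\emph{Upper bound in $(i)$.} Let $\check\nu$ be the projection of
$\check a(1-2\check\rho_1)+2c$ onto the range of $\nu$. Put
$j':=\lfloor\log x_n(\check\nu)\rfloor-5$ and $T:=\Psi_2(\NN(e^{j'}))$. As
$y_n(\nu)\ge x_n(\nu+1)$, (\ref{mono}) shows that
$\log x_n(\nu)\le K\log y_n(\nu)$. On the event (\ref{upper}), using
(\ref{mono}) again,
\[
|\log x_n(\check\nu)-\log x_n(\nu)|\le|\nu/\check\nu-1|\log x_n(\nu)
\le Ky_n(\nu)^{-c}\log y_n(\nu)\to0 .
\]
So $j'$ is one of three nonrandom integers $j$, all satisfying
$e^{-7}x_n(\nu)\le e^j\le e^{-4}x_n(\nu)$. For these,
$\alpha_j\epsilon_j^2\ge K^{-1}x_n(\nu)^{2c}$. By Chebyshev's inequality,
$|\NN(e^j)-\mu(e^j)|\le\lambda\sqrt{\alpha_j}$ for all three, with probability
at least $1-K\lambda^{-2}$. Lemma \ref{L4} then gives
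$|T-\rho_1|\le K(1+\lambda)x_n(\nu)^{-c}$ for large $n$.\medskip

\noindent\emph{Construction of alternatives.} Fix $a$, take $b:=b_2$ and let
$0<\varepsilon\le c_1$. For large $u$ and $c\in[c_1,c_2]$, put
$\delta:=\varepsilon u^{-c}$ and define, for $x\ge1$,
\[
\Fb_0(x):=\tfrac12(x^{-a}+x^{-\kappa}),\qquad
\Fb_{u,c}(x):=\tfrac12\big\{x^{-a}+x^{-\kappa}\max(1,x/u)^\delta\big\}.
\]
Clearly $\F_0\in\mathcal H(a,b,c)$. Also $\F_{u,c}\in\mathcal H(a,b-\delta,c)$,
with $d_1=1/2$ and $d_2=u^{-\delta}/2\in[1/4,1/2]$. Indeed, the remainder
vanishes for $x\ge u$, and for $1\le x\le u$ it is
\[
0\le\tfrac12x^{-\kappa}\{1-(x/u)^\delta\}\le\tfrac12x^{-\kappa}\delta\log(u/x)
\le\frac{\delta}{2c}x^{-\kappa}(u/x)^c\le x^{-\kappa-c}.
\]
The second-order parameter of $\F_{u,c}$ is $(\delta-b)/a$. By (\ref{mono}),
the rates attached to $(a,b-\delta,c)$ do not exceed those attached to
$(a,b,c)$. It is therefore enough to bound the errors from below in terms of
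the latter.

The function $\varphi:=d\F_{u,c}/d\F_0-1$ vanishes on $[1,u)$. For $z>0$,
\[
|\varphi(ue^z)|\le a^{-1}u^{-b}e^{-bz}|(\kappa-\delta)e^{\delta z}-\kappa|
\le K\delta u^{-b}.
\]
One observed pair has likelihood ratio
$(1+\varphi(X_1))/(1+\E_0\varphi(X_1))$. Its chi-square divergence
$\chi^2$ is at most $4\E_0\varphi^2(X_1)$, whence
\begin{equation}\label{chi}
n\chi^2\le Kn\delta^2u^{-2b}\,u^{-a}\Gb(u+)=K\varepsilon^2u^{-\nu}n\Gb(u+).
\end{equation}

\noindent\emph{Lower bound in $(i)$.} Take $u=x_n(\nu)$. By (\ref{beyond}) and
(\ref{chi}), $(1+\chi^2)^n\le2$ for small $\varepsilon$. The two sample laws
are then within $1/2$ in total variation. Their parameters differ by
$\delta/a$, so under one of them $T$ errs by at least $\delta/(2a)$ with
probability at least $1/4$.\medskip

\noindent\emph{Lower bound in $(ii)$.} Let $u_1:=y_n(a+2b+2c_1)$ and
$k:=\lfloor(\log u_1)^{1/2}\rfloor$. Take equally spaced points
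$c_1=c^{(1)}<\dots<c^{(k)}=c_2$, and put
\[
\nu_l:=a+2b+2c^{(l)},\qquad u_l:=y_n(\nu_l),\qquad
\delta_l:=\varepsilon u_l^{-c^{(l)}}.
\]
By (\ref{mono}),
\[
\log\frac{\delta_l}{\delta_{l+1}}\ge
\Big(\frac{c^{(l+1)}}{\nu_{l+1}}-\frac{c^{(l)}}{\nu_l}\Big)\nu_1\log u_1
\ge\frac{\log u_1}{Kk}\to\infty .
\]
So $\delta_{l+1}\le\delta_l/4$ for large $n$, and the events
$\mathcal E_l:=\{|T-(\delta_l-b)/a|<\delta_l/(2a)\}$ are disjoint. One of them
has probability at most $1/k$ under $\F_0$. For this $l$, the Cauchy--Schwarz
inequality, (\ref{beyond}), (\ref{chi}) and $u_l\le u_1$ give, under
$\F_{u_l,c^{(l)}}$,
\[
\PP(\mathcal E_l)^2\le k^{-1}(1+\chi^2)^n\le k^{-1}(\log u_1)^{K\varepsilon^2}.
\]
This tends to zero if $K\varepsilon^2<1/2$. Both lower bounds thus hold with
$\lambda_*=\varepsilon/(2a)$.\qed

\subsection{\textbf{Proof of Proposition \ref{P1}}}
The map $T:=(T_2,T_3,T_4)$ is smooth near $\ell_0$ and vanishes at $\ell_0$.
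Let $T'$ be its derivative there. For $f_w(r):=a/(r+a+w)$ and $x:=a/(a+w)$,
differentiation gives $T_k'f_w=a^{-k}x\{x^k-1-k(x-1)\}$, that is,
\begin{equation}\label{Tprime}
T'f_w=x(x-1)^2\big(a^{-2},\ a^{-3}(x+2),\ a^{-4}(x^2+2x+3)\big).
\end{equation}
The function $\Gamma(T):=s_2^\leftarrow(T_2T_4/T_3^2)$ is unchanged when $T$ is
multiplied by a nonzero number, and $\Gamma(T'f_w)=-w/a$ for $w>0$. It is
smooth near $T'f_b$, because $(x^2+2x+3)/(x+2)^2$ has nonzero derivative on
$(0,1)$. Also $\ell_1=(a^2f_0-a\kappa f_b)/b$, so
$T'\ell_1=-(a\kappa/b)T'f_b$.

Put $\mathcal Jf:=\nabla\Gamma(T'\ell_1)\cdot T'f$. By (\ref{Ln}), (\ref{Vn})
and a second-order Taylor expansion of $T$,
\[
T(L_n)/\widetilde\A=T'\ell_1+\{T'Z_n+\text{constant}+\op(1)\}/(\sqrt\ups\A_0).
\]
Hence $\sqrt\ups\A_0(\widehat\rho_1^{(2)}-\rho_1)
=\W_n\psi_2+\text{constant}+\op(1)$, where
\[
\psi_2(z):=(a/\theta)e^{gz}\pi(z),\qquad \pi(z):=\mathcal J(r\mapsto e^{-rz}).
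\]
Here $\pi$ is a polynomial of degree at most four. Since $g<\theta/2$, Lemma
\ref{L2} applies, and the variance is $\|\psi_2\|^2$, as stated.

Next, $\langle\psi_2,e^{-wz}\rangle=\mathcal Jf_w$. This function has a double
zero at $w=0$ by (\ref{Tprime}), and a zero at $w=b$ by Euler's identity.
Differentiating $\Gamma(T'f_w)=-w/a$ shows that its derivative at $b$ is
$b/(a^2\kappa)$. So $\psi_2$ also satisfies (\ref{orth}), which gives
$\langle\psi_2-\psi,\psi\rangle=0$ and
$\|\psi_2\|^2=\sigma^2+\|\psi_2-\psi\|^2$. The last term is positive, because
$\psi$ contains $ze^{-bz}$ and $\psi_2$ does not.

For $a=b=1$, logarithmic differentiation of $T_2T_4/T_3^2$ at $x=1/2$ shows
that $\mathcal Jf_w$ is proportional to
$x(x-1)^2\{1+\frac4{17}(x^2+2x+3)-\frac45(x+2)\}$. Its derivative at $w=1$ is
$1/2$, so $\mathcal Jf_w=2x(x-1)^2(2x-1)(10x-9)$. This is the Laplace transform
of $e^{-z}\pi(z)$, and $x^{k+1}$ is that of $e^{-z}z^k/k!$. The formula for
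$\pi$ follows.\qed

\section{\textbf{Appendix}}

\begin{lemma}\label{L1}
Assume $(\ref{second})$, and put
\begin{gather*}
\ell_0(r):=\frac a{r+a},\qquad \ell_1(r):=-\frac{a^2r}{(r+a)(r+\kappa)},\\
\ell_2(r):=\frac{a^3r(r+1)}{(r+a)(r+\kappa)(r+\kappa+b)},\qquad
\ell_3(r):=-\frac{a^3c\,r}{b(r+a)(r+\kappa)(r+\kappa+c)} .
\end{gather*}

$(i)$ As $\tau\to\infty$,
$L(\cdot\,;\UU(\tau))=\ell_0+\A(\tau)\ell_1+o(\A(\tau))$. Under
$(\ref{third})$ the remainder is $\A^2\ell_2+\A\B\ell_3+o(\A^2+|\A\B|)$.

$(ii)$ For fixed $x\ge1$, as $v\to\infty$,
\[
\Fb(vx)/\Fb(v)=x^{-a}\{1+a^2b^{-1}\A^*(v)(1-x^{-b})\}+o(\A^*(v)).
\]
Under $(\ref{third})$ the remainder is $O(\A^*(v)^2+|\A^*(v)\B^*(v)|)$.
\end{lemma}

\begin{proof}
We use two consequences of Drees' inequalities (de Haan and Ferreira, 2006,
Theorems 2.3.9 and B.3.10), valid because $\rho_1,\beta_1<0$. First,
(\ref{second}) holds uniformly in $y\ge1$. Second, (\ref{third}) is a
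second-order condition for $\pm\tau^{-\gamma_1}\UU(\tau)$, so there are
functions $\alpha_1,\alpha_2$ such that, uniformly in $y\ge1$,
\[
y^{-\gamma_1}\UU(\tau y)/\UU(\tau)=1+\alpha_1(\tau)h_{\rho_1}(y)
+\alpha_2(\tau)\{h_{\rho_1+\beta_1}(y)+o(1)\}.
\]
The two functions $h$ are linearly independent and bounded on $[1,\infty)$.
Comparison with (\ref{third}) at two values of $y$ gives
$\alpha_2=\A\B/\rho_1+o(\A\B)$ and $\alpha_1=\A-\A\B/\rho_1+o(\A\B)$. Thus
(\ref{third}) is also uniform in $y\ge1$.

$(i)$ Write $1+\Xi(y)$ for the left-hand side of (\ref{second}). Since $\F$ is
continuous,
\[
L(r;\UU(\tau))=\int_1^\infty y^{-r/a-2}(1+\Xi(y))^{-r}dy .
\]
We have $(1+\Xi)^{-r}=1-r\Xi+r(r+1)\Xi^2/2+O(|\Xi|^3)$ in $\|\cdot\|_I$. Also
$\int_1^\infty\|y^{-r/a-2}\|_Idy<\infty$, because $\min I>-a$. It remains to
integrate term by term, using
$\int_1^\infty y^{-(r+w)/a-2}dy=a/(r+a+w)$ for $w=0,b,2b,b+c$.

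$(ii)$ Uniformly in $y\ge1$,
\[
\log\{\UU(\tau y)/\UU(\tau)\}=\gamma_1\log y+\A(\tau)h_{\rho_1}(y)+O(R),
\]
where $R=o(\A)$ in general and $R=\A^2+|\A\B|$ under (\ref{third}). The same
holds for right limits in $y$. Take $\tau=1/\Fb(v)$ and $y=\Fb(v)/\Fb(vx)$.
Then $\UU(\tau)\le v\le\UU(\tau+)$ and $\UU(\tau y)\le vx\le\UU(\tau y+)$, so
$\log x=\gamma_1\log y+\A h_{\rho_1}(y)+O(R)$. Hence $\log y=a\log x+O(\A)$,
and then $\log y=a\log x-a\A h_{\rho_1}(x^a)+O(R+\A^2)$. This is the claim.
\end{proof}

\begin{lemma}\label{L2}
Assume $(\ref{second})$, $(\ref{RVG})$, $\ups\to\infty$ and $\ups/n\to0$. Then
\[
p\ups/n\sim(a/\theta)\Fb(u_n)\Gb(u_n),\qquad \widehat u/u_n\toP1,\qquad
\widetilde\theta\toP\theta .
\]
Let $\phi_n\to\phi$ uniformly on bounded subsets of $(0,\infty)$, with $\phi$
continuous and $|\phi_n(z)|\le Ke^{\eta z}$. If $\eta<\theta$, then
$\E[\phi_n(E_1)\mid E_1>0]\to\langle\phi,1\rangle$. If $\eta<\theta/2$, then
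$\E(\W_n\phi_n-\W_n\phi)^2\to0$ and $\W_n\phi\toD\mathcal N(0,\|\phi\|^2)$.
\end{lemma}

\begin{proof}
Given $\mathbf X>x$, the law of $\log(\mathbf X/x)$ tends to the exponential
law of rate $a$. The ratio $\Gb(xe^z)/\Gb(x)\le1$ tends to $e^{-gz}$ locally
uniformly. Therefore $p(1-F^*(x))\sim(a/\theta)\Fb(x)\Gb(x)$, and $1-F^*$ is
regularly varying with index $-\theta$. As
$n(1-F^*(\widehat u))/\ups\toP1$, we get $\widehat u/u_n\toP1$. Hill's
estimator is consistent for every regularly varying tail and every such $\ups$
(Mason, 1982).

Given $E_1>0$, an event of probability $\ups/n$, the law of $E_1$ tends to the
exponential law of rate $\theta$. By Potter's bounds, its exponential moments
of any order below $\theta$ stay bounded. Uniform integrability gives the
convergence of means. Apply it to $(\phi_n-\phi)^2$, $\phi^2$ and
$|\phi|^{2+\varepsilon}$, with $\varepsilon$ small, and conclude by Lyapunov's
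theorem.
\end{proof}

\begin{lemma}\label{L3}
Under the assumptions of Lemma $\ref{L2}$, $\|Z_n\|_I=\Op(1)$, and there are
random variables $\varkappa_n>0$ such that
\[
\|L_n/\varkappa_n-L(\cdot\,;\widehat u)-\ups^{-1/2}Z_n\|_I=\op(\ups^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} Write $u=u_n$, $R:=nC_n$ and $m:=nC$. Take $n$ so
large that $\F(u/2)\ge1/2$. For $x>u/2$ let
\[
\Lambda_n(x):=\sum_{u/2<X_l\le x}\frac1{R(X_l)},\qquad
\Lambda(x):=\int_{u/2}^x\frac{n\,dF^*}{m}=\log\frac{\F(x)}{\F(u/2)}\le1 .
\]
For $X_i>u/2$ we have the identity
\[
\frac{\F_n(X_i)}{R(X_i)}=\frac{\F_n(u/2)}{\F(u/2)}\,
\frac{p(1+\xi_i)}{n\Gb(X_i)},\qquad
1+\xi_i:=e^{\Lambda_n(X_i)-\Lambda(X_i)}\frac{m(X_i)}{R(X_i)} .
\]

Given $X_i=x$, the variable $R(x)-1$ is binomial with parameters $n-1$ and
$C(x)$. With $\E_x$ the conditional expectation, this gives $\E_xR^{-1}\le1/m$,
$\E_xR^{-2}\le2\E_x\{R(R+1)\}^{-1}\le2/m^2$ and $\E_x(R-m)^2\le m+1$. Therefore
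\begin{equation}\label{bin}
\E_xR(x)^{-1}\le m(x)^{-1/2},\qquad \E_x|m(x)/R(x)-1|\le2m(x)^{-1/2}.
\end{equation}
For $m\ge1$, the second bound follows from the Cauchy--Schwarz inequality. For
$m<1$ both bounds are trivial, as $R\ge1$.

Next compare $\Lambda_n(x)$ with $\sum_{u/2<X_l\le x}1/m(X_l)$. This is a sum
of independent terms, with mean $\Lambda(x)$ and variance at most
$\int_{u/2}^xd\Lambda/m$. Since $m(y)\ge m(x)/2$ for $u/2<y\le x$, (\ref{bin})
gives
\begin{equation}\label{Lam}
\E|\Lambda_n(x)-\Lambda(x)|\le2\int_{u/2}^x\frac{d\Lambda}{\sqrt m}
+\Big(\int_{u/2}^x\frac{d\Lambda}m\Big)^{1/2}\le Km(x)^{-1/2}.
\end{equation}
The $i$th pair does not contribute to $R(y)$ for $y<X_i$. So, given $X_i=x$,
$\Lambda_n(x)$ equals $1/R(x)$ plus the same statistic computed from the other
$n-1$ pairs, to which (\ref{Lam}) applies. Hence
$\E_x|\Lambda_n(x)-\Lambda(x)|\le Km(x)^{-1/2}$.

Since $\E\Lambda_n(\infty)\le\Lambda(\infty)\to0$, the event
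$\mathcal E:=\{\Lambda_n(\infty)\le1\}$ has probability tending to one. On
$\mathcal E$, $|\xi_i|\le e|m/R-1|(X_i)+e|\Lambda_n-\Lambda|(X_i)$. Thus
$\E_x|\xi_i|\mathbf 1_{\mathcal E}\le Km(x)^{-1/2}$. Choose $r_0$ with
$(g-a)/2<r_0<\min I$. As $g/2-r_0<a$, Potter's bounds give
\[
\E\,\frac{\mathbf 1_{\mathcal E}}{\Fb(u)}\sum_{X_i>u/2}
\frac{p|\xi_i|(X_i/u)^{-r_0}}{n\Gb(X_i)}
\le\frac K{\Fb(u)}\int_{u/2}^\infty\frac{(x/u)^{-r_0}}{\sqrt{m(x)}}\,d\F(x)
\le\frac K{\sqrt{m(u)}} .
\]
By Lemma \ref{L2}, $m(u)\sim\theta\ups/(a\Fb(u))$, so this bound is
$o(\ups^{-1/2})$.

When $u/2<\widehat u<2u$ and $x>\widehat u$, we have
$\|(x/\widehat u)^{-r}\|_I\le K(x/u)^{-r_0}$. The $\xi_i$ may therefore be
dropped. With $\varkappa_n:=\Fb(\widehat u)\F_n(u/2)/\F(u/2)$, we obtain
\begin{equation}\label{step1}
\frac{L_n(r)}{\varkappa_n}=L(r;\widehat u)
+\frac{\Fb(u)}{\Fb(\widehat u)}\Big(\frac{\widehat u}u\Big)^r
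\frac{Z_n(r,\widehat u)}{\sqrt\ups}+\op(\ups^{-1/2}).
\end{equation}
Here, with $F_n^*$ the empirical df of the $X_i$,
\[
Z_n(r,v):=\frac{\sqrt\ups}{\Fb(u)}\int_{(v,\infty)}
\frac{p\,(x/u)^{-r}}{\Gb(x)}\,d(F_n^*-F^*)(x).
\]

\emph{Step 2: uniformity and the random threshold.} We use the elementary
bound
\begin{equation}\label{sob}
\|f\|_I\le K\sum_{k\le5}\int_I|f^{(k)}(r)|\,dr .
\end{equation}
We have $Z_n(r,u)=\W_n(e^{-rz}\phi_n)$, where
$\phi_n(z):=p\ups/\{n\Fb(u)\Gb(ue^z)\}$. This function tends to
$(a/\theta)e^{gz}$ locally uniformly, and it is eventually bounded by
$Ke^{(g+\varepsilon)z}$ for each $\varepsilon>0$. Since $g-\min I<\theta/2$,
Lemma \ref{L2} applies to every derivative in $r$, with second moments bounded
uniformly on $I$. By (\ref{sob}) and dominated convergence,
$\E\|Z_n\|_I=O(1)$ and $\E\|Z_n(\cdot,u)-Z_n\|_I\to0$.

For square integrable $f$, symmetrization followed by Doob's inequality along
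the ordered sample gives
\[
\E\sup_v\Big|\sum_i\{f(X_i)\mathbf 1(X_i>v)-\E f(X_i)\mathbf 1(X_i>v)\}\Big|
\le4\{n\E f^2(X_1)\}^{1/2}.
\]
Apply this to the summands of $\partial_r^kZ_n(r,v)$, restricted to
$(ue^{-\delta},ue^\delta]$ with $\delta\le1$. For these,
$n\E f^2\le K\{\Fb(ue^{-\delta})-\Fb(ue^\delta)\}/\Fb(u)$, uniformly in
$r\in I$. By (\ref{sob}),
\[
\limsup_{n\to\infty}\E\sup_{|\log(v/u)|\le\delta}
\|Z_n(\cdot,v)-Z_n(\cdot,u)\|_I\le K\sqrt\delta .
\]
As $\widehat u/u\toP1$, it follows that
$\|Z_n(\cdot,\widehat u)-Z_n\|_I=\op(1)$. The lemma now follows from
(\ref{step1}).
\end{proof}

\begin{lemma}\label{L4}
Let $(a,b)$ lie in a compact subset of $(0,\infty)^2$. There is a constant $K$
such that, if $m$ is of type $(\alpha,\epsilon,\delta)$ with $\delta\le1/K$,
then $\Psi$ is defined and smooth near $m$, and
$|\Psi(m)-(a,-b/a)|\le K\delta$. For fixed $(a,b)$, there is a vector
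$\mathbf c\ne0$ such that $\alpha\epsilon\nabla\Psi_2(m)\to\mathbf c$,
uniformly over such $m$, as $\epsilon,\delta\to0$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\alpha=1$. Put $t_1:=e^{-a}$ and
$t_2:=e^{-\kappa}$. If $m_i=t_1^i+\epsilon t_2^i$, then
$Q_m(z)=\epsilon(t_1-t_2)^2(z-t_1)(z-t_2)$. The coefficients of $Q_m$ are
Lipschitz in $m$ on bounded sets. So for $m$ of type $(1,\epsilon,\delta)$,
coefficient by coefficient,
\[
Q_m(z)/\epsilon=(t_1-t_2)^2(z-t_1)(z-t_2)+O(\delta).
\]
The roots $t_1,t_2$ stay away from each other and from $0$ and $1$. Hence
$z_k=t_k+O(\delta)$, which proves the first claim.

Next, $\nabla z_k=-(\nabla_mQ_m)(z_k)/Q_m'(z_k)$. As $\epsilon,\delta\to0$, we
have $Q_m'(z_k)/\epsilon\to\pm(t_1-t_2)^3$ and
\[
(\nabla_mQ_m)(z)\to(z-t_1)\big(t_1^2z,\ -t_1(2z+t_1),\ z+2t_1,\ -1\big).
\]
Thus $\epsilon\nabla z_1\to0$, while $\epsilon\nabla z_2$ has a nonzero limit.
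The second claim follows by the chain rule.
\end{proof}

\begin{lemma}\label{L5}
Let $(a,b)$ lie in a compact subset of $(0,\infty)^2$. There is a constant $K$
with the following property. Let $j\ge2$, suppose that $\mu(e^l)$ is of type
$(\alpha_l,\epsilon_l,\delta)$ for all $l\ge j$, and put
$\zeta:=\{\log J/(\alpha_j\epsilon_j^2)\}^{1/2}$. Then, outside an event of
probability at most $16/j+\exp\{-\mu_0(e^j)\}$,
\[
\delta+\zeta\le1/K\quad\text{implies}\quad
|(\check a,\check\rho_1)-(a,-b/a)|\le K(\delta+\zeta).
\]
\end{lemma}

\begin{proof}
Let $B$ be binomial with mean $\mu$. Chernoff's bound and the inequality
$x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
$\PP(|\sqrt B-\sqrt\mu|>t)\le2e^{-t^2}$. Also $\PP(B=0)\le e^{-\mu}$. Since
$\sum_{l\ge1}\max(l,j)^{-2}\le2/j$, outside an event of the stated probability
we have $N_0(e^j)>0$ and
\[
\big|\sqrt{N_i(e^l)}-\sqrt{\mu_i(e^l)}\big|\le\sqrt{2\log\max(l,j)}
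\quad\text{for all }i\text{ and all }l\ge1 .
\]
Then $J\ge j$, and $\mu(e^l)\in\mathcal B_l$ for all $l\le J$.

Every $m\in\mathcal B_j$ satisfies
$|m-\mu(e^j)|\le K(\sqrt{\alpha_j\log J}+\log J)$. It is therefore of type
$(\alpha_j,\epsilon_j,\delta+K\zeta)$ when $\zeta\le1$. By Lemma \ref{L4}, if
$\delta+\zeta$ is small enough, then $j$ is admissible and
$W_j\le K(\delta+\zeta)$.

Put $\vartheta:=(a,-b/a)$. For admissible $l\ge j$, Lemma \ref{L4} gives
\[
|\vartheta_l-\vartheta|\le W_l+|\Psi(\mu(e^l))-\vartheta|\le W_l+K\delta .
\]
Hence $H_j\le2K\delta$. Finally, by the definitions of $H$ and
$\widehat\jmath$,
\[
|\vartheta_{\widehat\jmath}-\vartheta_j|
\le H_{\min(j,\widehat\jmath)}+W_j+W_{\widehat\jmath}\le2(H_j+W_j).
\]
The triangle inequality completes the proof.
\end{proof}

\section*{\textbf{References}}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value
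index in a censorship framework: asymptotic and finite sample behavior.
\emph{J. Statist. Plann. Inference} 202, 31--56.

Benchaira, S., Meraghni, D. and Necir, A. (2016). Tail product-limit process
for truncated data with application to extreme value index estimation.
\emph{Extremes} 19, 219--251.

Beran, J., Schell, D. and Stehl\'{\i}k, M. (2014). The harmonic moment tail
index estimator: asymptotic distribution and robustness. \emph{Ann. Inst.
Statist. Math.} 66, 193--220.

Carpentier, A. and Kim, A.K.H. (2014). Adaptive confidence intervals for the
tail coefficient in a wide second order class of Pareto models.
\emph{Electron. J. Stat.} 8, 2066--2110.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation
of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.

Deme, E., Gardes, L. and Girard, S. (2013). On the estimation of the second
order parameter for heavy-tailed distributions. \emph{REVSTAT} 11, 277--299.

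Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling
departure from a Pareto distribution. \emph{Ann. Statist.} 27, 760--781.

Fraga Alves, M.I., Gomes, M.I. and de Haan, L. (2003). A new class of
semi-parametric estimators of the second order parameter. \emph{Port. Math.}
60, 193--213.

Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random
truncation. \emph{TEST} 24, 207--227.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density
estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann.
Statist.} 39, 1608--1632.

Gomes, M.I., de Haan, L. and Peng, L. (2002). Semi-parametric estimation of
the second order parameter in statistics of extremes. \emph{Extremes} 5,
387--414.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An
Introduction}. Springer.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for
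estimates of parameters of regular variation. \emph{Ann. Statist.} 12,
1079--1084.

Haouas, N., Necir, A. and Brahimi, B. (2016). Estimating the second-order
parameter of regular variation and bias reduction in tail index estimation
under random truncation. arXiv:1610.00094.

Mancer, S., Necir, A. and Benchaira, S. (2021). Semiparametric tail-index
estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.

Mason, D.M. (1982). Laws of large numbers for sums of extreme values.
\emph{Ann. Probab.} 10, 754--764.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail
index estimation under random censoring: a unified full-range framework.
arXiv:2605.13650.

van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

Woodroofe, M. (1985). Estimating a distribution function with truncated data.
\emph{Ann. Statist.} 13, 163--177.

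Worms, J. and Worms, R. (2016). A Lynden-Bell integral estimator for extremes
of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order
bias of unknown exponent. arXiv:2612.08077.

\endgroup
\end{document}
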